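# One Posterior Sample Can Simulate Every Private Algorithm, at an Exactly Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing one draw from a Bayesian posterior, known as One-Posterior-Sampling (OPS), satisfies Differential Privacy (DP) in many models without added noise. We determine how much can be done in this way.

First, OPS is universal. For any $(1,\delta)$-DP algorithm on $m$ records from a domain of size $K$, with $\delta$ at most a small constant times $1/m$, there is a prior for the categorical likelihood with the following properties. One exact posterior draw is pure $\varepsilon$-DP, and from $O(m^2\log^2K/\varepsilon)$ records it generates synthetic data on which the algorithm behaves as on fresh real data. The same draw can serve $K^m$ algorithms at once.

Second, this sample size is optimal. There is a testing problem, privately solvable with $m$ records, for which every $\varepsilon$-DP posterior draw needs $\Omega(m^2\log^2K/\varepsilon)$ records, whatever the prior, likelihood and post-processing. Relaxing to $(\varepsilon,\varepsilon^2/16)$-DP saves at most a factor of order $\sqrt{\log K}$.

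## 1 Introduction

**Background and Motivation.** A posterior draw is random, and its randomness can be enough for DP [2–5]. Zhou and Liu [1] express its Rényi privacy loss exactly through exponential moments of a single-record log-likelihood ratio. Their motivation is that one private draw can generate unlimited synthetic data, and they propose developing OPS into a mechanism with a good trade-off between privacy and utility.

This raises a question that no model-by-model analysis can settle: *can posterior sampling replace other private mechanisms, and how many more records does it need?* There is reason for doubt. A general private algorithm can compare records with each other and choose its next step adaptively. A posterior sees the data only through a product of single-record factors.

We show that on finite domains the answer is yes, and we find the worst-case cost up to a constant factor.

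**Our Contributions.**

- *Universality* (Theorem 4). One pure-DP posterior draw from a categorical model simulates any approximate-DP algorithm, and exponentially many of them simultaneously.
- *The exact price* (Theorem 6 and Corollary 7). For large $m$ and $K\ge m^C$, simulating private algorithms on $m$ records by $\varepsilon$-DP posterior sampling takes, in the worst case,
$$n=\Theta\big(m^2\log^2K/\varepsilon\big)$$
records. The lower bound also covers all tempered and Gibbs posteriors with additive losses. On infinite domains, some privately solvable problems cannot be solved by OPS at any sample size.
- *Approximate DP implies Rényi bounds* (Proposition 5). For posteriors, $(\varepsilon,\delta)$-DP forces a one-sided Rényi guarantee. This extends the lower bound to approximate DP.
- *No loss for linear queries* (Corollary 2). One posterior draw attains the optimal pure-DP rate for query release.

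**Related Work.** Privacy guarantees for OPS are proved in [3–5] and unified in [1]. Further models are treated in [6–8]. Utility has been studied one class of problems at a time. Wang et al. [4] prove consistency in parametric models, and Foulds et al. [9] exhibit a loss of asymptotic efficiency. Gibbs posteriors learn finite concept classes [10] and are optimal for convex risk minimization [11, 12]. McSherry and Talwar [13] observe that every pure-DP mechanism is an exponential mechanism, but the score they use is not a sum over records, so it does not define a posterior under an i.i.d. model. We know of no earlier universality theorem for OPS, nor of a separation from pure DP that holds for all models.

Private synthetic data for linear queries goes back to [14, 15]. The optimal pure-DP rate was recently obtained by Fitzsimons [16], using an envelope of transcript likelihoods over all datasets; see also Zou [17]. That rate is therefore not new here, although its attainment by a posterior is. Bun et al. [18] prove reductions with quadratic overhead between DP and other stability notions, without restricting the form of the mechanism.

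Our proofs borrow several ideas. The prior uses multiplicative weights [15] with the projection of Herbster and Warmuth [19]. Improving a simulator by means of its distinguishers follows Trevisan et al. [20]. The change-of-measure step is standard for tempered posteriors [21]. The lower bound uses sign-pattern counting [22, 23] and edge-by-edge counting in quasirandom graphs [24].

## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\Delta$ be the set of distributions on $\mathcal Y$, and $u$ the uniform one. Write $\langle g,p\rangle=\sum_yg(y)p(y)$. A dataset $\mathbf Y\in\mathcal Y^n$ has empirical distribution $\hat p$. For an algorithm $\mathcal A$ on $\mathcal Y^m$, we write $\mathcal A(p)$ for the law of its output on $m$ independent draws from $p$. Logarithms are natural unless marked otherwise.

**Definition 1 (Differential Privacy [2]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
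$$\Pr(\mathcal M(\mathbf Y)\in B)\le e^\varepsilon\Pr(\mathcal M(\mathbf Y')\in B)+\delta$$
for every event $B$, whenever $\mathbf Y'$ arises from $\mathbf Y$ by replacing one record. The case $\delta=0$ is pure $\varepsilon$-DP.

**Definition 2 (OPS procedure).** A model consists of a prior $\pi$ and a likelihood $p(y|\theta)\ge0$ such that
$$Z(\mathbf Y)=\int\prod_{i=1}^np(y_i|\theta)\,\pi(d\theta)\in(0,\infty)\qquad\text{for all }\mathbf Y\in\mathcal Y^n.$$
The model may depend on $n$, but not on the data. Its posterior is denoted $P_{\mathbf Y}$. An *OPS procedure* draws $\theta\sim P_{\mathbf Y}$ once and outputs a randomized function of $\theta$. We call it $(\varepsilon,\delta)$-DP if the release of $\theta$ itself is $(\varepsilon,\delta)$-DP.

Thus all the privacy must come from the posterior draw. We also use the Rényi divergence $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

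## 3 An Exponential-Moment Framework for the Utility of Posterior Sampling

### 3.1 Construction of the Model

Fix $\varepsilon>0$, a floor $a\in(0,1/2]$, and a probability measure $\nu$ on $[-1,1]^K$. Put
$$\mathcal W=\{w\in\Delta:\ w\ge au\},\qquad \Lambda=\log\frac Ka,\qquad \tau=\frac{\varepsilon}{2\Lambda},\qquad M=\frac{\tau n}{1-a}.$$
For $w\in\mathcal W$ and $g\in\mathbb R^K$, let $w_g\propto we^g$ and
$$T_g(w)=\arg\min_{v\in\mathcal W}\mathrm{KL}(v\|w_g).$$
Let $\Pi_0$ be the law of $T_{g_J}\circ\dots\circ T_{g_1}(u)$, where the $g_i\sim\nu$ and $J$ are independent and $\Pr(J=j)=2^{-j-1}$ for $j\ge0$.

With $S(w)=\sum_yw(y)^\tau$, the model is
$$p(y|w)=\frac{w(y)^\tau}{S(w)},\qquad \pi(dw)\propto S(w)^n\,e^{aM\langle\log w,u\rangle}\,\Pi_0(dw).\tag{1}$$
The prior is proper, since its density is continuous on the compact set $\mathcal W$. The map $w\mapsto p(\cdot|w)$ is injective, so (1) is an ordinary categorical model, as in [1, Example 1].

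Let $\tilde p=(1-a)\hat p+au\in\mathcal W$. Since $\tau n=(1-a)M$, Bayes' rule gives
$$P_{\mathbf Y}(dw)\propto e^{-M\,\mathrm{KL}(\tilde p\|w)}\,\Pi_0(dw).\tag{2}$$

### 3.2 The Exponential-Moment Inequality

We measure how well a function $g$ separates $p$ from $w$ by its *gain*
$$G(g;p,w)=\langle g,p\rangle-\log\langle e^g,w\rangle .$$

**Theorem 1 (Privacy and utility of one draw).** OPS in model (1) is $\varepsilon$-DP. For every $\mathbf Y\in\mathcal Y^n$,
$$\mathbb E_{w\sim P_{\mathbf Y}}\int e^{M\,G(g;\tilde p,w)}\,\nu(dg)\le2.\tag{3}$$

The proof is in Appendix A.1. If $w$ could be improved by one more update, then its successors in the random walk would carry more posterior mass than $w$ does. This cannot happen on most of the posterior.

For comparison, a real sample $\mathbf Y\sim D^n$ satisfies, by independence,
$$\mathbb E_{\mathbf Y}\int e^{n\,G(g;\hat p,D)}\,\nu(dg)=1.\tag{4}$$
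So, as judged by $\nu$, the data look like a sample of size $M$ from the private distribution $w$.

**Corollary 2 (Linear queries).** For any $q_1,\dots,q_k\in[-1,1]^K$, there is a model (1) with $a=1/2$ in which the distribution $2w-u$ satisfies, for every dataset,
$$\mathbb E\max_{i\le k}\big|\langle q_i,\,2w-u-\hat p\rangle\big|\le\sqrt{\frac{8\log(2K)\log(4k)}{\varepsilon n}}.$$

The proof is in Appendix A.2. This is the rate of [16], which is optimal among all pure-DP mechanisms in the high-dimensional regimes described there.

## 4 Simulation Guarantees of OPS with a Categorical Likelihood

The output law of an algorithm is nonlinear in the data distribution, and its output space may be arbitrarily large. The next lemma shows that a private algorithm's behavior is nevertheless controlled by linear statistics that are cheap to guess.

**Lemma 3 (Linear witnesses for private algorithms).** Let $\gamma\in(0,1)$, and let $\mathcal A$ be $(1,\delta)$-DP on $\mathcal Y^m$ with $\delta\le\gamma/(4m)$. There is a probability measure $\nu_{\mathcal A}$ on $[-1,1]^K$ with the following property. Whenever $p,w\in\Delta$ satisfy $\mathrm{TV}(\mathcal A(p),\mathcal A(w))>\gamma$, some probability measure $\rho$ satisfies
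$$\mathbb E_{g\sim\rho}\,G(g;p,w)\ge\frac{\gamma^2}{288\,m}\qquad\text{and}\qquad \rho\le\frac{96\,m\,K^{3m}}{\gamma^2}\,\nu_{\mathcal A}.$$

The proof is in Appendix A.3. A plain hybrid argument gives a gain of order $1/m^2$ and needs a description of the distinguishing event. We improve the gain to $1/m$ by averaging over two candidates for each of the other records. We then use the privacy of $\mathcal A$ to replace the event by its values on $m$ sampled outputs.

**Theorem 4 (Universality of OPS).** There is an absolute constant $C$ for which the following holds. Let $\varepsilon\in(0,1]$ and $\gamma,\beta\in(0,1)$. Let $\mathcal A_1,\mathcal A_2,\dots$ be finitely or countably many $(1,\gamma/(12m))$-DP algorithms on $\mathcal Y^m$, with weights $\omega_j>0$ summing to one.

For every $n$ there is a model (1) in which OPS is $\varepsilon$-DP and, for every $D\in\Delta$, with probability at least $1-\beta$ over $\mathbf Y\sim D^n$ and $w\sim P_{\mathbf Y}$,
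$$\mathrm{TV}\big(\mathcal A_j(w),\mathcal A_j(D)\big)\le\gamma$$
holds simultaneously for all $j$ such that
$$n\ge C\,\frac{m\log(Km/\gamma)}{\varepsilon\gamma^2}\left(m\log K+\log\frac1{\gamma\beta\omega_j}\right).\tag{5}$$

The proof is in Appendix A.4. To use the theorem, an analyst draws $m$ synthetic records from $w$ and runs $\mathcal A_j$ unchanged. For constant $\gamma,\beta$ and $K\ge m$, a sample of size $O(m^2\log^2K/\varepsilon)$ suffices in each of the following examples.

**Example 1 (One prior for all short programs).** Give equal weight to all algorithms that satisfy the privacy hypothesis and have a program of at most $m\log_2K$ bits. One draw then simulates all of them, so the curator need not know which analysis will be run.

**Example 2 (Non-private tests).** Any binary test becomes $1$-DP if its answer is flipped with probability $1/(1+e)$. This multiplies differences in acceptance probability by $(e-1)/(e+1)$. Hence one draw also preserves the acceptance probabilities of any $K^m$ prescribed tests, private or not.

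## 5 Lower Bounds for OPS with Arbitrary Prior and Likelihood

In this section $p(y|\theta)$ need not sum to one over $y$. The results therefore apply to every Gibbs posterior with an additive loss.

### 5.1 Rényi Bounds from Approximate DP

For general mechanisms, $(\varepsilon,\delta)$-DP with $\delta>0$ bounds no Rényi divergence of order above one. For posteriors it does.

**Proposition 5 (Automatic Rényi bound).** Suppose OPS is $(\varepsilon,\delta)$-DP on $\mathcal Y^n$, with $\varepsilon\le1$ and $\delta\le1/16$. Let $\alpha\ge2$ and $k\ge1$ be integers. Suppose $\mathbf Y$ contains more than $\alpha k$ copies of some value, and $\mathbf Y'$ is obtained by replacing $k$ of these copies arbitrarily. Then
$$D_\alpha(P_{\mathbf Y'}\|P_{\mathbf Y})\le\alpha k^2(\varepsilon^2+8\delta).$$

The proof is in Appendix A.5. It starts from the expression of Rényi divergence through normalizing constants [1, 5]. The additional observation is that second differences of $\log Z$ also determine Hellinger distances, which approximate DP does control.

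### 5.2 A Testing Problem That Is Hard for Every Posterior

**Theorem 6 (Lower bound for all models).** There are absolute constants $c,C>0$ such that the following holds for $m\ge C$ and $K\ge m^C$. There are classes $\mathcal H_0,\mathcal H_1\subset\Delta$, and a $1$-DP test on $m$ records that identifies the class of every $D\in\mathcal H_0\cup\mathcal H_1$ with probability at least $0.9$.

Let $\varepsilon\in(0,1]$, and suppose an OPS procedure on $n$ records identifies the class of every such $D$ with probability at least $2/3$.

1. If it is $\varepsilon$-DP, then $n\ge c\,m^2\log^2K/\varepsilon$.
2. If it is $(\varepsilon,\varepsilon^2/16)$-DP and $\log K\ge C\log^2m$, then $n\ge c\,m^2\log^{3/2}K/\varepsilon$.

The proof is in Appendix A.6, and we sketch it here. A record consists of one of about $m^2$ labels and a vertex of a fixed random graph. Each label is associated with about $\log K$ hidden vertices, and the question is whether these form a clique. A general algorithm waits for two records with the same label and checks adjacency. By the birthday bound, this takes about $m$ records.

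A posterior probability depends on two vertices approximately through a ratio of low-rank matrices, unless they occur about $\log K/\varepsilon$ times. Such ratios are almost uncorrelated with a random graph. The lower bound is the product of $m^2$, $\log K$ and $\log K/\varepsilon$.

Let $n^*(m,K,\varepsilon)$ be the least $n$ with the following property: for every $1$-DP algorithm $\mathcal A$ on $\mathcal Y^m$, some $\varepsilon$-DP OPS procedure has, for every $D$, an output law on $\mathbf Y\sim D^n$ within total variation $1/5$ of $\mathcal A(D)$.

**Corollary 7 (The price of posterior sampling).** For $m\ge C$, $K\ge m^C$ and $\varepsilon\in(0,1]$,
$$n^*(m,K,\varepsilon)=\Theta\big(m^2\log^2K/\varepsilon\big).$$

*Proof.* The upper bound is Theorem 4 with one algorithm and $\gamma=\beta=1/10$. For the lower bound, a simulation of the test in Theorem 6 is correct with probability at least $0.7$. ∎

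**Remark 8 (Infinite domains).** Fix $m$ and take the disjoint union of the graphs from Appendix A.6 as $K\to\infty$. The same test solves all the resulting problems with $m$ records. A model on the union restricts to a model on each finite part. By Theorem 6, no $(\varepsilon,\varepsilon^2/16)$-DP OPS procedure solves them all, for any $n$.

## 6 Discussion

On a finite domain, the randomness of one posterior draw is enough to simulate private statistical analysis in general. For linear queries it is as good as any pure-DP mechanism. For problems that compare records with one another it can need quadratically more data, and no choice of model avoids this.

The positive results have two limitations. First, the model (1) is designed as a mechanism and is not meant to express a belief about the data. Its likelihood is nearly uniform, and the generator $w$ is recovered from it by post-processing. Second, we give no efficient sampler. If one-way functions exist, private synthetic data for two-way marginals cannot be produced in time polynomial in $n$ and $\log K$ [25], so some inefficiency is unavoidable.

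Two quantitative questions remain open. Under approximate DP, the exponent of $\log K$ lies between $3/2$ and $2$. We also prove optimality only for constant simulation error $\gamma$.

## References

[1] R. Zhou and F. Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573, 2026.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa and B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. JMLR, 2017.

[4] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[5] J. Geumlek, S. Song and K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. NeurIPS, 2017.

[6] J. Jewson, S. Ghalebikesabi and C. Holmes. Differentially private statistical inference through β-divergence one posterior sampling. NeurIPS, 2023.

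[7] S. Hu, L. Aslett, H. Dai, M. Pollock and G. Roberts. Privacy guarantees in posterior sampling under contamination. arXiv:2403.07772.

[8] T. Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995, 2026.

[9] J. Foulds, J. Geumlek, M. Welling and K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.

[10] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[11] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[12] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[14] A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. J. ACM, 2013.

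[15] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[16] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[17] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

[18] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[19] M. Herbster and M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[20] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[21] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.

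[22] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[23] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[24] F. Chung, R. Graham and R. Wilson. Quasi-random graphs. Combinatorica, 1989.

[25] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.

[26] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.

[27] B. Efron and C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.

[28] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

## Appendix

### A.1 Proof of Theorem 1

*Privacy.* As in [1], the privacy loss between two posteriors is $c_1(w)+\log\mathbb E_{P_{\mathbf Y}}e^{-c_1}$, where $c_1$ is the log-likelihood ratio. If $c_1$ takes values in an interval of length $\varepsilon$, this loss lies in $[-\varepsilon,\varepsilon]$. When $y$ is replaced by $y'$,
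$$c_1(w)=\tau\log\frac{w(y)}{w(y')}\in[-\tau\Lambda,\tau\Lambda],$$
and $2\tau\Lambda=\varepsilon$.

*Utility.* We use the Pythagorean inequality [26]: if $v^*$ minimizes $\mathrm{KL}(\cdot\|q)$ over a closed convex set containing $p$, then
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|v^*)+\mathrm{KL}(v^*\|q).$$
Since $\tilde p\in\mathcal W$,
$$\mathrm{KL}(\tilde p\|T_g(w))\le\mathrm{KL}(\tilde p\|w_g)=\mathrm{KL}(\tilde p\|w)-G(g;\tilde p,w).$$

Put $\ell(w)=e^{-M\mathrm{KL}(\tilde p\|w)}$. Conditionally on $J\ge1$, the variable $J-1$ has the same law as $J$. Therefore
$$\int\ell\,d\Pi_0=\frac12\ell(u)+\frac12\iint\ell(T_g(w))\,\nu(dg)\,\Pi_0(dw)\ge\frac12\int\ell(w)\int e^{MG(g;\tilde p,w)}\,\nu(dg)\,\Pi_0(dw).$$
Dividing by $\int\ell\,d\Pi_0$ and using (2) gives (3). ∎

### A.2 Proof of Corollary 2

Here $M=\varepsilon n/\log(2K)$, and $2w-u\in\Delta$ because $w\ge u/2$. Put $\lambda=\sqrt{2\log(4k)/M}$. The claimed bound is $2\lambda$, which is trivial if $\lambda>1$. Otherwise, let $\nu$ be uniform on the $2k$ functions $\pm\lambda q_i$.

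Hoeffding's lemma gives
$$G(\pm\lambda q_i;\tilde p,w)\ge\pm\lambda\langle q_i,\tilde p-w\rangle-\lambda^2/2.$$
With $X=\max_i|\langle q_i,\tilde p-w\rangle|$, inequality (3) yields $\mathbb Ee^{M(\lambda X-\lambda^2/2)}\le4k$. By Jensen's inequality,
$$\mathbb EX\le\frac\lambda2+\frac{\log(4k)}{M\lambda}=\lambda.$$
Finally, $2w-u-\hat p=2(w-\tilde p)$. ∎

### A.3 Proof of Lemma 3

Randomly permuting the input changes neither the privacy guarantee of $\mathcal A$ nor its law on i.i.d. data. We may therefore assume that $\mathcal A$ is symmetric.

**Step 1: the measure $\nu_{\mathcal A}$.** For $\mathbf z=(z_i^0,z_i^1)_{i=2}^m\in\mathcal Y^{2(m-1)}$ and $y\in\mathcal Y$, let $Q_{\mathbf z,y}$ be the law of
$$\mathcal A\big(y,z_2^{\xi_2},\dots,z_m^{\xi_m}\big),$$
where the $\xi_i$ are independent fair bits. Put $\mu_{\mathbf z}=Q_{\mathbf z,1}$. Privacy gives $Q_{\mathbf z,y}(B)\le e\,\mu_{\mathbf z}(B)+\delta$ for all events $B$.

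Let $h_{\mathbf z,y}$ be the density, with respect to $\mu_{\mathbf z}$, of the minimum of the two measures $Q_{\mathbf z,y}$ and $e\mu_{\mathbf z}$. The positive part of $Q_{\mathbf z,y}-e\mu_{\mathbf z}$ has mass at most $\delta$, so
$$0\le h_{\mathbf z,y}\le e,\qquad Q_{\mathbf z,y}(B)-\delta\le\int_Bh_{\mathbf z,y}\,d\mu_{\mathbf z}\le Q_{\mathbf z,y}(B).\tag{A.1}$$

Now draw:

- $\mathbf z$ uniformly, and then $o_1,\dots,o_m$ independently from $\mu_{\mathbf z}$;
- independent fair bits $b_1,\dots,b_m$;
- an independent $\lambda\in\{1/4,1/8,\dots\}$, each value having probability $2\lambda$.

Let $\nu_{\mathcal A}$ be the law of $g=\lambda f$, where
$$f(y)=\frac1m\sum_{l=1}^mb_l\,h_{\mathbf z,y}(o_l)\in[0,e].$$

**Step 2: the measure $\rho$.** Choose an event $B$ with $\mathcal A(p)(B)-\mathcal A(w)(B)>\gamma$. Define
$$\varphi(y_1,\dots,y_m)=\Pr(\mathcal A(y_1,\dots,y_m)\in B),\qquad p_t=(1-t)w+tp,\qquad \psi(t)=\mathcal A(p_t)(B).$$
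Let $q_t(y)=\mathbb E\varphi(y,y_2,\dots,y_m)$, with $y_2,\dots,y_m$ drawn independently from $p_t$. By symmetry,
$$\psi'(t)=m\langle q_t,p-w\rangle\le m.$$
Since $\psi(1)-\psi(0)>\gamma=\int_0^1\frac{\gamma\,dt}{2\sqrt{1-t}}$, we can fix $t\in[0,1)$ such that, with $\eta=\sqrt{1-t}$,
$$\langle q_t,p-w\rangle\ge\frac{\gamma}{2m\eta},\qquad\text{and hence}\qquad\eta\ge\frac\gamma{2m}.\tag{A.2}$$

Define $\rho$ by the recipe of Step 1, with three changes:

- the entries of $\mathbf z$ are drawn independently from $p_t$;
- $b_l=\mathbf 1\{o_l\in B\}$;
- $\lambda$ is a fixed power of two in $[\gamma\eta/48,\gamma\eta/24]$.

The new joint law of $(\mathbf z,o,b,\lambda)$ has density at most
$$K^{2(m-1)}2^m/\lambda\le96\,mK^{3m}/\gamma^2$$
with respect to the old one. The same domination holds for the laws of $g$, which proves the second assertion. All expectations below refer to the new law.

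**Step 3: the mean of $f$.** Put $q_{\mathbf z}(y)=Q_{\mathbf z,y}(B)$, so that $\mathbb Eq_{\mathbf z}=q_t$. By (A.1),
$$q_{\mathbf z}(y)-\delta\le\mathbb E[f(y)\mid\mathbf z]\le q_{\mathbf z}(y),\qquad \operatorname{Var}(f(y)\mid\mathbf z)\le\frac1m\int h_{\mathbf z,y}^2\,d\mu_{\mathbf z}\le\frac em.\tag{A.3}$$
Together with (A.2) and $\delta\le\gamma/(4m)$, this gives
$$\mathbb E\langle f,p-w\rangle\ge\frac{\gamma}{2m\eta}-\delta\ge\frac\gamma{4m\eta}.\tag{A.4}$$

**Step 4: the variance of $f$.** Take the Hoeffding decomposition $\varphi=\sum_{I\subseteq[m]}\varphi_I$ under $p_t^m$ [27]. Here $\varphi_I$ depends only on the coordinates in $I$ and has mean zero in each of them.

Put $c_{\mathbf z}=\langle q_{\mathbf z},p_t\rangle$, and let $y\sim p_t$ be independent of everything else. Then
$$q_{\mathbf z}(y)-c_{\mathbf z}=\sum_{I\ni1}2^{1-|I|}\sum_{\xi\in\{0,1\}^{I\setminus\{1\}}}\varphi_I\big(y,(z_i^{\xi_i})_{i\in I\setminus\{1\}}\big).$$
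Different summands involve different sets of independent variables, so they are orthogonal. Using symmetry and the inequality $j2^{1-j}\le1$ for integers $j\ge1$,
$$\mathbb E(q_{\mathbf z}(y)-c_{\mathbf z})^2=\sum_{I\ni1}2^{1-|I|}\|\varphi_I\|^2=\frac1m\sum_{I\ne\emptyset}|I|\,2^{1-|I|}\|\varphi_I\|^2\le\frac{\operatorname{Var}\varphi}m\le\frac1{4m}.$$
By (A.3),
$$\mathbb E(f(y)-c_{\mathbf z})^2\le\frac em+\Big(\frac1{2\sqrt m}+\delta\Big)^2\le\frac4m.$$
Since $w\le p_t/\eta^2$, it follows that
$$\mathbb E\operatorname{Var}_w(f)\le\frac4{m\eta^2}.\tag{A.5}$$

**Step 5: the gain.** For $x\le1$ we have $e^x\le1+x+x^2$. Applying this to $x=\lambda(f-\langle f,w\rangle)$ gives
$$G(\lambda f;p,w)\ge\lambda\langle f,p-w\rangle-\lambda^2\operatorname{Var}_w(f).$$
Write $\lambda=x_0\gamma\eta$ with $x_0\in[1/48,1/24]$. By (A.4) and (A.5),
$$\mathbb E_\rho G\ge\frac{\gamma^2}m\Big(\frac{x_0}4-4x_0^2\Big)\ge\frac{\gamma^2}{288\,m}.\qquad∎$$

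### A.4 Proof of Theorem 4

Apply Lemma 3 with $\gamma/3$ in place of $\gamma$. Use model (1) with $a=\gamma/(3m)$ and $\nu=\sum_j\omega_j\nu_{\mathcal A_j}$. Privacy follows from Theorem 1. Here $\Lambda=\log(3Km/\gamma)$ and $\varepsilon n/(2\Lambda)\le M\le n$.

By (3), (4) and Markov's inequality, with probability at least $1-\beta$ we have both
$$\int e^{MG(g;\tilde p,w)}\,\nu(dg)\le\frac4\beta\qquad\text{and}\qquad\int e^{nG(g;\hat p,D)}\,\nu(dg)\le\frac4\beta.\tag{A.6}$$

Assume (A.6), and suppose that $\mathrm{TV}(\mathcal A_j(\tilde p),\mathcal A_j(w))>\gamma/3$. Take $\rho$ from Lemma 3. Jensen's inequality and $\nu_{\mathcal A_j}\le\nu/\omega_j$ give
$$\exp\Big(\frac{M\gamma^2}{2592\,m}\Big)\le\int e^{MG(g;\tilde p,w)}\,\rho(dg)\le\frac{3456\,mK^{3m}}{\gamma^2\beta\omega_j}.$$
This contradicts (5) when $C$ is large enough. Hence $\mathrm{TV}(\mathcal A_j(\tilde p),\mathcal A_j(w))\le\gamma/3$.

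The same argument applies to the second bound in (A.6), since $n\ge M$. It gives $\mathrm{TV}(\mathcal A_j(\hat p),\mathcal A_j(D))\le\gamma/3$. Finally, $\mathrm{TV}(\tilde p^{\,m},\hat p^{\,m})\le ma=\gamma/3$. The triangle inequality completes the proof. ∎

### A.5 Proof of Proposition 5

Identify datasets with their histograms, and put $F=\log Z$ and $\kappa=2\varepsilon^2+16\delta$. Denote the repeated value by $\bot$. A *move* is a vector $\mathbf 1_y-\mathbf 1_\bot$. Write $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$.

**Step 1: one move.** By [28], any two laws that satisfy the $(\varepsilon,\delta)$ inequality in both directions are the images, under one Markov kernel, of
$$\Big(\delta,\ \frac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\ \frac{1-\delta}{1+e^\varepsilon},\ 0\Big)$$
and its reversal. Kernels do not decrease $\mathrm{BC}$. So neighboring posteriors satisfy
$$\mathrm{BC}\ge\frac{1-\delta}{\cosh(\varepsilon/2)}\ge1-\delta-\frac{\varepsilon^2}8.$$

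Let $d$ be a move such that $g$ and $g+2d$ are histograms. Since $\sqrt{1-\mathrm{BC}}$ is a metric,
$$1-\mathrm{BC}(P_g,P_{g+2d})\le4\delta+\varepsilon^2/2\le3/4.$$
The product form of the likelihood gives
$$\mathrm{BC}(P_g,P_{g+2d})=\frac{Z(g+d)}{\sqrt{Z(g)Z(g+2d)}}.$$
Using $-2\log(1-x)\le4x$ on $[0,3/4]$, we obtain
$$F(g+2d)-2F(g+d)+F(g)\le\kappa.\tag{A.7}$$

**Step 2: several moves.** Let $g$ contain at least two copies of $\bot$, and let $d,d'$ be moves. By Cauchy–Schwarz, $2F(g+d+d')\le F(g+2d)+F(g+2d')$. With (A.7), this gives
$$F(g+d+d')-F(g+d)-F(g+d')+F(g)\le\kappa.\tag{A.8}$$

Let $h$ be the histogram of $\mathbf Y$, and let $h+d_1+\dots+d_k$ be that of $\mathbf Y'$. Put $\phi(j)=F(h+j\sum_id_i)$ for $0\le j\le\alpha$. Each second difference $\phi(j+2)-2\phi(j+1)+\phi(j)$ telescopes into $k^2$ expressions of the form (A.8), one for each pair $(d_i,d_{i'})$. It is therefore at most $\kappa k^2$.

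All these histograms contain $\bot$, so all the posteriors are supported where $p(\bot|\theta)>0$. Direct substitution then gives
$$(\alpha-1)D_\alpha(P_{\mathbf Y'}\|P_{\mathbf Y})=\phi(\alpha)-\phi(0)-\alpha\big(\phi(1)-\phi(0)\big)\le\binom\alpha2\kappa k^2.\qquad∎$$

### A.6 Proof of Theorem 6

#### A.6.1 A graph that posteriors cannot detect

Throughout, $\mathbb E_{v,v'}$ denotes the uniform average over $[U]^2$.

**Lemma A.1.** For all large $U$ there is a symmetric $\sigma:[U]^2\to\{\pm1\}$, equal to $1$ on the diagonal, such that every real $U\times U$ matrix $\Phi$ of rank at most $d=\lfloor\sqrt U\rfloor$ satisfies
$$\big|\mathbb E_{v,v'}\,\sigma(v,v')\,\mathbf 1\{\Phi(v,v')>0\}\big|\le U^{-1/5}.$$

*Proof.* Warren's theorem [22] states that $N$ real polynomials of degree at most $k$ in $L\le N$ variables realize at most $(4ekN/L)^L$ sign vectors in $\{\pm1\}^N$.

Write $\Phi=XX'^{\top}$ with $X,X'\in\mathbb R^{U\times d}$. For small $x>0$, the pattern $\mathbf 1\{\Phi>0\}$ is given by the signs of the nonzero numbers $(XX'^{\top})_{vv'}-x$. These are $U^2$ quadratic polynomials in $2Ud+1$ variables. So for large $U$ there are at most $\exp(3U^{3/2}\log U)$ patterns.

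Choose the entries of $\sigma$ above the diagonal independently and uniformly. For a fixed pattern, Hoeffding's inequality shows that the off-diagonal sum exceeds $U^{9/5}/2$ in absolute value with probability at most $2\exp(-U^{8/5}/16)$. The diagonal contributes at most $U\le U^{9/5}/2$. A union bound finishes the proof. ∎

Fix such a $\sigma$, and put $\xi=4U^{-1/5}$. Call $A:[U]^2\to[0,1]$ *blind* if
$$\big|\mathbb E_{v,v'}\,\sigma(v,v')A(v,v')\mathbf 1_I(v)\mathbf 1_J(v')\big|\le\xi\qquad\text{for all }I,J\subseteq[U].$$
A function of only one of the two arguments is blind by Lemma A.1, because its level sets intersected with $I\times J$ are rectangles.

**Lemma A.2.** Let $P$ be a probability measure, and let $\chi$ be a measurable function with values in $[0,1]$. Suppose that, for all $v,v'$,
$$P_{vv'}(d\theta)\propto L_v(\theta)L'_{v'}(\theta)\,P(d\theta),\qquad D_2(P_{vv'}\|P)\le\tfrac1{10}\log U,$$
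where $L_v,L'_{v'}\ge0$. Then $A(v,v')=\int\chi\,dP_{vv'}$ is blind.

*Proof.* Draw $\theta_1,\dots,\theta_d$ independently from $P$. For each pair $(v,v')$, let $\varrho=dP_{vv'}/dP$ and
$$\hat Z=\frac1d\sum_l\varrho(\theta_l),\qquad \hat N=\frac1d\sum_l\varrho(\theta_l)\chi(\theta_l),\qquad \hat A=\hat N/\hat Z,$$
with $0/0=0$. Then $\hat A\in[0,1]$ and $\hat A-A=\hat A(1-\hat Z)+(\hat N-A)$. Since $\mathbb E_P\varrho^2\le U^{1/10}$,
$$\mathbb E|\hat A-A|\le2\sqrt{U^{1/10}/d}\le3U^{-1/5}.$$
Fix a sample for which $\mathbb E_{v,v'}|\hat A-A|\le3U^{-1/5}$.

Now $\hat A\,\mathbf 1_{I\times J}=\int_0^1\mathbf 1\{\Phi_x>0\}\,dx$, where
$$\Phi_x(v,v')=\sum_{l=1}^d(\chi(\theta_l)-x)\,\mathbf 1_I(v)L_v(\theta_l)\,\mathbf 1_J(v')L'_{v'}(\theta_l)$$
has rank at most $d$. By Lemma A.1, the correlation of $\hat A\,\mathbf 1_{I\times J}$ with $\sigma$ is at most $U^{-1/5}$ in absolute value. Adding the approximation error proves the claim. ∎

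Call $(v_1,\dots,v_s)$ a *clique* if $\sigma(v_i,v_j)=1$ for all $i,j$.

**Lemma A.3.** Let $A:[U]^s\to[0,1]$ be blind in every pair of arguments, for all values of the remaining ones. Suppose $\zeta=s^24^s\xi\le1$. Then the averages of $A$ over all tuples and over all cliques differ by at most $2\zeta$.

*Proof.* For a set $E$ of unordered pairs from $[s]$, let
$$H_E=\prod_{\{i,j\}\in E}\big(1+\sigma(v_i,v_j)\big).$$
Let $A'$ be either $A$ or the constant $1$. We show by induction on $|E|$ that, for a uniform tuple,
$$\big|\mathbb E[A'H_E]-\mathbb EA'\big|\le2|E|4^s\xi\le\zeta.\tag{A.9}$$

Adding a pair $\{i,j\}\notin E$ changes $\mathbb E[A'H_E]$ by $\mathbb E[A'\sigma(v_i,v_j)H_E]$. Condition on the other $s-2$ coordinates. Then
$$H_E=H_{E'}\,2^b\,\mathbf 1_I(v_i)\mathbf 1_J(v_j)$$
for some sets $I,J$. Here $E'$ consists of the pairs in $E$ disjoint from $\{i,j\}$, and $b=|E\setminus E'|\le2s$. By blindness, the change is at most $4^s\xi\,\mathbb EH_{E'}$ in absolute value. The induction hypothesis gives $\mathbb EH_{E'}\le2$, which proves (A.9).

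When $E$ contains all pairs, $H_E$ is a multiple of the indicator of cliques. The clique average is therefore $\bar A=\mathbb E[AH_E]/\mathbb EH_E\in[0,1]$, and
$$|\bar A-\mathbb EA|\le\bar A\,|1-\mathbb EH_E|+\big|\mathbb E[AH_E]-\mathbb EA\big|\le2\zeta.\qquad∎$$

#### A.6.2 The testing problem and its private solution

Put
$$R=\lfloor m^2/10^4\rfloor,\qquad U=\lfloor(K-1)/R\rfloor\ge\sqrt K,\qquad s=\lfloor(\log_2U)/20\rfloor .$$
Taking $C$ large makes all three as large as needed. Identify a subset of $\mathcal Y$ with $\{\bot\}\cup([R]\times[U])$.

For $V=(v_{r,i})\in[U]^{R\times s}$, let $D_V$ output $\bot$ with probability $1/2$, and otherwise $(r,v_{r,i})$ for a uniform $(r,i)\in[R]\times[s]$. The two classes are:

- $\mathcal H_1$: those $D_V$ for which every row of $V$ is a clique;
- $\mathcal H_0$: those $D_V$ for which $\sigma(v_{r,i},v_{r,j})=-1$ for at least a quarter of all triples $(r,i,j)$.

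Given $m$ records, let $N$ count the labels $r$ for which the sample contains records $(r,v)$ and $(r,v')$ with $\sigma(v,v')=-1$. Replacing a record changes $N$ by at most one. So the test that answers $0$ exactly when $N+\mathrm{Laplace}(1)>7$ is $1$-DP.

Under $\mathcal H_1$ we have $N=0$, and the error probability is $e^{-7}/2$.

Under $\mathcal H_0$, first consider a sample of size $\mathrm{Poisson}(m/2)$. The labels receive independent $\mathrm{Poisson}(\lambda)$ numbers of records, with $\lambda=m/(4R)\le1$. Thus $N$ is a sum of independent indicators. Counting only the labels that receive exactly two records,
$$\mathbb EN\ge\frac R4\cdot\frac{\lambda^2}{2e}=\frac{m^2}{128\,eR}>28.$$
Chernoff's bound gives $\Pr(N\le14)\le e^{-3.5}<0.04$. The Poisson size is at most $m$ with probability at least $0.99$, and adding records cannot decrease $N$. Including the Laplace noise, the error probability is below $0.1$.

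#### A.6.3 Failure of OPS procedures

Put
$$T=\frac{\log U}{10\,\varepsilon}\quad\text{in case (1)},\qquad T=\frac1\varepsilon\sqrt{\frac{\log U}{30}}\quad\text{in case (2)}.$$
In both cases $RsT$ has the order claimed in the theorem. We assume $n\le RsT/6$ and derive a contradiction.

We have $4^s\le U^{1/10}$, so $\zeta\le4s^2U^{-1/10}$. For large $C$, the hypotheses on $m$ and $K$ therefore give
$$2R\zeta\le0.01,\qquad Rs\,2^{-T/2}\le0.01,\qquad 16/R\le0.01.\tag{A.10}$$

**Step 1: the multiplicities.** Generate $\mathbf Y\sim D_V^n$ by first drawing $n$ independent *slots* from $\{\bot\}\cup([R]\times[s])$, with the probabilities above, and then filling them in from $V$. The slots do not depend on $V$. Let $n_\bot$ be the number of draws of $\bot$, and let $\mathcal E$ be the event that both of the following hold:

- (i) every slot $(r,i)$ is drawn at most $T/2$ times;
- (ii) every label drawn at least twice is drawn fewer than $n_\bot$ times.

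A slot count is binomial with mean at most $T/12$. A binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$. So (i) fails with probability at most $Rs\,2^{-T/2}$.

For (ii), fix a label and condition on the sum $j$ of its count and $n_\bot$. Its count is then $\mathrm{Bin}(j,1/(R+1))$. A violation requires a count of at least $l=\max\{2,\lceil j/2\rceil\}$, which has probability at most
$$2^jR^{-l}\le(4/R)^l\le16/R^2.$$
Summing over labels and using (A.10), we get $\Pr(\mathcal E)\ge0.98$.

**Step 2: blindness.** Fix slots in $\mathcal E$. Let $\chi(\theta)$ be the probability that the post-processing answers $1$ on input $\theta$, and let $A(V)=\int\chi\,dP_{\mathbf Y}$. We claim that $A$ is blind in any two entries $v=v_{r,i}$ and $v'=v_{r,j}$ of one row, whatever the other entries are.

Let the two slots be drawn $k_1$ and $k_2$ times. If either number is zero, then $A$ depends on at most one of $v,v'$, and the claim holds.

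Otherwise, $k=k_1+k_2$ satisfies $k\le T$ and $k<n_\bot$. Replace these $k$ records by $\bot$, and let $P$ be the posterior of the resulting dataset. That dataset contains more than $2k$ copies of $\bot$ and does not depend on $v,v'$. Moreover,
$$P_{\mathbf Y}(d\theta)\propto\left(\frac{p((r,v)|\theta)}{p(\bot|\theta)}\right)^{k_1}\left(\frac{p((r,v')|\theta)}{p(\bot|\theta)}\right)^{k_2}P(d\theta).$$

In case (1), applying pure DP $k$ times gives $D_2(P_{\mathbf Y}\|P)\le k\varepsilon$. In case (2), Proposition 5 gives $D_2(P_{\mathbf Y}\|P)\le3\varepsilon^2k^2$. Each bound is at most $\frac1{10}\log U$, so Lemma A.2 proves the claim.

**Step 3: the contradiction.** Let $V_0$ have independent uniform entries, and let $V_1$ have independent rows that are uniform among cliques. Change the law of the rows one at a time, applying Lemma A.3 with the other rows fixed. For slots in $\mathcal E$ this gives
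$$|\mathbb EA(V_1)-\mathbb EA(V_0)|\le2R\zeta\le0.01.$$
After averaging over the slots, the probabilities of answering $1$ under $V_1$ and under $V_0$ differ by at most $0.03$.

On the other hand, $D_{V_1}$ always lies in $\mathcal H_1$. By Lemma A.1, the expected fraction of negative pairs in a row of $V_0$ is at least
$$(1-1/s)(1-U^{-1/5})/2\ge0.4.$$
Hoeffding's inequality over the $R$ independent rows shows that $D_{V_0}\in\mathcal H_0$ with probability at least $0.99$.

A correct procedure therefore answers $1$ with probability at least $2/3$ under $V_1$, and at most $1/3+0.01$ under $V_0$. These differ by more than $0.03$, a contradiction. Hence $n>RsT/6$. ∎
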